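# Proximity Gaps up to the List-Decoding Radius for Linear Codes, with Base-Field Words and Extension-Field Challenges

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Kan and Li proved that every linear code has a linear proximity gap, with mutual correlated agreement, within the 1.5 Johnson bound. We reach the list-decoding radius when the code and the words multiplied by challenges are defined over $\mathbb F_q$, and the challenges come from $\mathbb F_{q^t}$ with $t\ge2$. If a code of length $n$ is $(\delta,L)$-list decodable and $q\ge 2L$, then mutual correlated agreement holds at the same radius $\delta$ with error $O(L^2(n+q)/q^t)$, for any number of words. In particular, for large $q$, two independent random combinations take every linear code to its Johnson bound. Words over $\mathbb F_{q^t}$ get the same guarantee if each scalar challenge is replaced by a random $t\times t$ matrix over $\mathbb F_q$. For such words with scalar challenges, the statement is false.

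For fixed $q$ we go beyond the Johnson bound with no assumption on list sizes. Let a binary code have relative distance $\Delta<1/2$. A line with a binary direction has $O(n)$ bad challenges at every fixed radius below $\Delta$, and this threshold is exact over large extension fields. An arbitrary line over an extension field has $O(n)$ bad challenges at every fixed radius below $\min\{\Delta,\,1-\sqrt[3]{1-2\Delta}\}$.

## 1 Introduction

Code-based proof systems test many words for proximity to a linear code by testing one random combination of them [RVW13, Ame+17]. The test is sound if the code has a *proximity gap* [Ben+20b]: unless the words are close to the code, almost all of their combinations are far from it. Current analyses use a stronger property, *mutual correlated agreement* (MCA) [Arn+24]. It says that, for almost every challenge, any large set on which the combination agrees with a codeword is a set on which every input word does. The radius up to which this holds determines the number of queries.

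For a general linear code of relative distance $\Delta$, the best known radius is the 1.5 Johnson bound $1-\sqrt[3]{1-\Delta}$ [GKL24, Zei24, Bor+26]. List decoding is possible further, up to at least the Johnson bound $1-\sqrt{1-\Delta}$. This leads to the question: *does a linear code have a proximity gap wherever it is list decodable?*

We study this question in a common setting. The code is defined over a field $K=\mathbb F_q$, and the verifier draws challenges from an extension $E=\mathbb F_{q^t}$ to lower the error. The general theorems above use only the size of $E$. We show that its structure as a vector space over $K$ also increases the radius.

### 1.1 Our results

Let $C\subseteq K^n$ be a linear code and let $C_E\subseteq E^n$ be its span over $E$. A point $\alpha\in E$ is *bad* for the line $f+\alpha g$ at radius $\delta$ if there is a set of at least $(1-\delta)n$ coordinates on which $f+\alpha g$ agrees with a codeword of $C_E$ and $g$ does not.

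**Theorem 1 (Informal).** *Let $f\in E^n$ and $g\in K^n$. If $C$ is $(\delta,L)$-list decodable and $q\ge2L$, then the number of bad points at radius $\delta$ is at most*
$$4L^2(\delta n+3q).$$
*For every $q$ and every $C$, the number of bad points at radius $\delta\le1-\sqrt{1-\Delta}-\eta$ is $O(n/\eta+q/\eta^2+1/\eta^4)$.*

There is no loss in the radius or in the agreement set. The bound does not depend on $t$, and it is useful only for $t\ge2$. The formal statements are Theorem 4 and Corollary 1. Since $f$ may take values in $E$, the theorem extends to batches of any size.

**Theorem 2 (Informal).** *Let $C$ be $(\delta,L)$-list decodable, with $q\ge2L$. Each of the following has MCA at radius $\delta$ with error at most $8L^2(\delta n+3q)/q^t$.*

1. *The combination $u_0+\sum_i\alpha_iu_i$, where $u_1,\dots,u_l\in K^n$ and the $\alpha_i\in E$ are independent and uniform.*
2. *A tuple of $t$ independent uniform $K$-linear combinations of words in $K^n$, tested on a common set of coordinates.*
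3. *The combination $u_0+\sum_iA_i(u_i)$, where the $u_i\in E^n$ are arbitrary and the $A_i:E\to E$ are independent uniform $K$-linear maps, applied entrywise.*

See Theorem 5 and Corollary 2. When the base field is small, a second argument needs no bound on list sizes. It also applies to ordinary lines over $E$.

**Theorem 3 (Informal).** *Let $f,g\in E^n$. Put $e=2$ if $g\in K^n$, and $e=3$ otherwise. If*
$$\delta\le\Delta-\eta\qquad\text{and}\qquad 1-(1-\delta)^e\le\frac{q}{q-1}\Delta-\eta,$$
*then the number of bad points at radius $\delta$ is $O_{q,\eta}(n)$.*

The formal statement is Theorem 6. For $q=2$ and $e=2$, the second condition follows from the first. Thus every binary code has a linear proximity gap for binary directions at every fixed radius below its minimum distance.

The case $e=3$ has the same words and challenges as [GKL24]. It assumes only that the code has a generator matrix over a small field. For binary codes with $\Delta<1/2$, its radius is strictly larger than the binary Johnson radius.

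Section 7 shows that Theorem 1 fails without the hypothesis $g\in K^n$, and that its term $q$ is necessary. It also shows that the minimum distance is the exact threshold for binary codes with binary directions. We do not know whether the factor $L^2$ is optimal.

### 1.2 Related work

| | Radius, up to slack | Bad points | Code | Further restriction |
|---|---|---|---|---|
| [GKL24] | $1-\sqrt[3]{1-\Delta}$ | $O(n)$ | linear | none |
| [Gao+25] | $1-\sqrt{1-p}$ | $O(L^2n)$ | $(p,L)$-list decodable | none |
| [Ben+25] | $1-\sqrt{1-\Delta}$ | $O(n)$ | Reed–Solomon | none |
| [Cas+26] | $1-\sqrt{1-\Delta}$ | $O(n)$ on average | linear | three out-of-domain constraints |
| Corollary 1 | $1-\sqrt{1-\Delta}$ | $O(n+q)$ | linear over $K$ | $g\in K^n$ |
| Theorem 4 | $p$, no slack | $O(L^2(n+q))$ | $(p,L)$-list decodable over $K$, $q\ge2L$ | $g\in K^n$ |
| Theorem 6 | $\Delta$ | $O(n)$ | binary | $g$ binary |
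| Theorem 6 | $\min\{\Delta,1-\sqrt[3]{1-2\Delta}\}$ | $O(n)$ | binary | none |

*Table 1: Proximity gaps for a line $f+\alpha g$. Constants may depend on $\Delta$ and on the slack.*

Two earlier results are closest to ours. Gao, Cai, Xu and Kan [Gao+25] derive proximity gaps from list decodability, with a square-root loss in the agreement. ListFold [Cas+26], building on DEEP-FRI [Ben+20a], reaches the Johnson bound for every linear code. Its guarantee concerns the codewords that satisfy three out-of-domain evaluation constraints, which the prover answers before each challenge. Our guarantee concerns all nearby codewords and needs no such messages, but it needs a subfield.

In the other direction, Gao, Yang, Xu and Kan [Gao+26] turn a large list into many bad points for a slightly modified code. So in general some hypothesis on lists is needed.

Stronger results are known for particular families, including subspace-design codes [GG25] and Reed–Solomon codes over prime fields [Jer26]. See [ABF26] for a survey. Chiesa, Weissenberg, Yogev and Zheng [Chi+26] also change the form of the challenge. They use polynomial coefficients to lower the error for Reed–Solomon codes in the Johnson regime.

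Testing several combinations at once is an old idea. Ligero [Ame+17] uses it to lower the error inside the unique decoding radius. Cascudo et al. [Cas+16] obtain an MCA-type statement up to the minimum distance, with a number of combinations proportional to the absolute distance $\Delta n$. In our results the number of combinations can be two.

### 1.3 Applications

The first two parts of Theorem 2 apply, with no change of protocol, to the interleaved test of Ligero and to batching base-field words with independent extension-field coefficients.

The third part gives a variant of FRI [Ben+18] for all foldable codes [ZCF23] over $K$, in which each fold uses a matrix challenge. The oracles have the same size as with scalar challenges from $E$. Applying a matrix costs $t^2$ multiplications in $K$, as does schoolbook multiplication in $E$. Passing from the 1.5 Johnson bound to the Johnson bound removes about one third of the queries. Section 8 proves soundness, including for multilinear evaluation claims.

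## 2 Technical overview

Choose a nearby codeword $c_\alpha$ for each bad point $\alpha$. A *codeword line* is a map $\alpha\mapsto a+\alpha h$ with $a,h\in C_E$. The sunflower argument of [GKL24] shows that one codeword line accounts for at most $\delta n+1$ bad points. So we must show that many of the $c_\alpha$ lie on a common codeword line. Earlier combinatorial proofs do this by intersecting three agreement sets, which is the source of the cube root.

### 2.1 A graph on the bad points

Apply a random $K$-linear map $\varphi:E\to K$ to every entry. Since $g\in K^n$,
$$\varphi(f+\alpha g)=\varphi(f)+\varphi(\alpha)g.$$
The $q^t$ words on the line collapse to at most $q$ words, each with at most $L$ nearby codewords. Hence many pairs $(\alpha,c_\alpha)$ and $(\beta,c_\beta)$ have the same image.

Two such pairs collide with probability $1/q$ if the slope $(c_\alpha-c_\beta)/(\alpha-\beta)$ lies in $K^n$, and with probability at most $1/q^2$ otherwise. Join $\alpha$ and $\beta$ in the first case. Then every large set of bad points has edge density at least about $1/L$. This applies in particular to the neighborhood of a vertex, so there are many triangles. A triangle lies on a codeword line unless its three vertices lie on an affine $K$-line in $E$, which has only $q$ points.

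The graph is modeled on the consistency graph of Raz and Safra [RS97]. The count inside a neighborhood resembles Wolff's hairbrush argument [Wol99].

### 2.2 Small fields

The *rank* of a word is the dimension of the $K$-span of its entries. A codeword of $C_E$ of large rank has relative weight at least about $\frac q{q-1}\Delta$, which is $2\Delta$ for a binary code. We run the usual intersection argument with this larger distance. Where that argument would conclude that a codeword is zero, ours concludes that it has small rank. We then show that only $O(n)$ bad points have a codeword of small rank.

## 3 Preliminaries

Throughout, $K=\mathbb F_q$, $E=\mathbb F_{q^t}$ and $[n]=\{1,\dots,n\}$. The code $C\subseteq K^n$ is linear and nonzero, with minimum relative distance $\Delta$. We take $0<\delta<1$ and $\eta>0$. We write $w[j]$ for an entry of a word, $w[B]$ for its restriction to $B$, and $\operatorname{dist}$ for relative Hamming distance.

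### 3.1 Linear codes and their extensions

The interleaved code $C^s$ consists of the words in $(K^s)^n$ whose $s$ rows lie in $C$. It has relative distance $\Delta$.

Fix a basis $\omega_1,\dots,\omega_t$ of $E$ over $K$. Then $C_E=\{\sum_b\omega_bc_b:c_b\in C\}$, so $C_E$ is a copy of $C^t$. Maps on symbols act on words entrywise. Three facts follow from this description:

- every $K$-linear map $E\to K^s$ sends $C_E$ into $C^s$;
- every $K$-linear map $E\to E$ sends $C_E$ into itself;
- a word lies in $C_E$ if every $K$-linear functional sends it into $C$.

Let $L_s(\delta)$ be the largest number of codewords of $C^s$ within distance $\delta$ of one word. Thus $C$ is $(\delta,L)$-list decodable if $L_1(\delta)\le L$.

**Lemma 1 (Johnson bound).** *If $\delta\le1-\sqrt{1-\Delta}-\eta$, then for every $s$,*
$$L_s(\delta)\le\frac{\Delta-\delta}{(1-\delta)^2-(1-\Delta)}\le\frac1\eta.$$

The first inequality is the alphabet-free Johnson bound, a consequence of Corrádi's lemma [Juk11]. For the second, the numerator is at most $1-\delta$ and the denominator is at least $\eta(1-\delta)$.

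### 3.2 Bad combining points

**Definition 1.** Let $f,g\in E^n$ and $\alpha\in E$. A codeword $c\in C_E$ is a *witness* for $\alpha$ if the set $B=\{j:f[j]+\alpha g[j]=c[j]\}$ satisfies
$$|B|\ge(1-\delta)n\qquad\text{and}\qquad g[B]\notin C_E[B].$$
The set of points that have a witness is denoted by $\mathrm{Bad}_\delta(f,g)$.

**Definition 2.** Let $w$ be a combination of $u_0,\dots,u_l\in E^n$. We say that *MCA fails* for $w$ at radius $\delta$ if there is a set $B$ with $|B|\ge(1-\delta)n$ such that $w[B]\in C_E[B]$ and $u_i[B]\notin C_E[B]$ for some $i$.

MCA fails for $f+\alpha g$ exactly when $\alpha\in\mathrm{Bad}_\delta(f,g)$. Indeed, if $f+\alpha g$ and $g$ agree with codewords on $B$, then so does $f$. Also, the condition $g[B]\notin C_E[B]$ persists when $B$ is enlarged.

## 4 Main proof

Fix an integer $s\ge1$ and a real number $L$ with $L_s(\delta)\le L<q^s$. Put
$$Q=q^s,\qquad\Lambda=\frac{LQ}{Q-L}.$$
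Then $\Lambda\ge1$, and $\Lambda\le2L$ whenever $Q\ge2L$.

**Theorem 4.** *Let $f\in E^n$ and $g\in K^n$. Then*
$$|\mathrm{Bad}_\delta(f,g)|\le\Lambda^2(\delta n+3Q).\tag{1}$$
*Moreover, let $k\ge1$ be an integer. Let $N_k$ be the number of pairs $(a,h)\in C_E\times C_E$ that differ from $(f,g)$ in at most $(1+1/k)\delta n$ coordinates. Then*
$$|\mathrm{Bad}_\delta(f,g)|\le N_k(\delta n+1)+\Lambda^2(k+3Q).\tag{2}$$

Taking $s=1$ in (1) gives the first part of Theorem 1. The second part is the following corollary.

**Corollary 1.** *If $\delta\le1-\sqrt{1-\Delta}-\eta$, $f\in E^n$ and $g\in K^n$, then*
$$|\mathrm{Bad}_\delta(f,g)|\le\frac2\eta(\delta n+1)+\frac{12}{\eta^2}\Big(\frac1\eta+\max\Big\{q,\frac4{\eta^2}\Big\}\Big).$$

*Proof.* Take $L=1/\eta$, and let $s\ge1$ be minimal with $q^s\ge2/\eta$. Then $\Lambda\le2/\eta$. If $s>1$, then $q\le q^{s-1}<2/\eta$. Hence in all cases $Q\le\max\{q,4/\eta^2\}$. Take $k=\lceil2/\eta\rceil\le3/\eta$. Lemma 1 gives $N_k\le L_{2t}(\delta+\eta/2)\le2/\eta$. Now apply (2). □

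**Remark 1.** The theorem also applies when $q$ is smaller than the list size. For $\delta<\Delta$, Gopalan, Guruswami and Raghavendra [GGR11] prove that $L_s(\delta)\le\binom{b+r}{r}L_1(\delta)^r$ for all $s$, where $b=\lceil\delta/(\Delta-\delta)\rceil$ and $r=\lceil\log_2(\Delta/(\Delta-\delta))\rceil$. One may take this bound as $L$ and then choose $s$.

For the rest of the section, fix $f\in E^n$ and $g\in K^n$. Let $S\subseteq E$, and for each $\alpha\in S$ let $c_\alpha\in C_E$ satisfy $\operatorname{dist}(f+\alpha g,c_\alpha)\le\delta$. We say that $\alpha$ *lies on* the codeword line $(a,h)\in C_E\times C_E$ if $c_\alpha=a+\alpha h$. Any two distinct points of $S$ lie on exactly one codeword line.

**Definition 3.** Distinct points $\alpha,\beta\in S$ are *adjacent* if $(c_\alpha-c_\beta)/(\alpha-\beta)\in K^n$.

### 4.1 Lower bound on the degree

**Lemma 2.** *Let $T\subseteq S$ be nonempty. If every point of $T$ has at most $D$ neighbors in $T$, then $|T|\le\Lambda(Q+D)$.*

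*Proof.* Let $m=|T|$, and let $\varphi:E\to K^s$ be a uniformly random $K$-linear map. Give each $\alpha\in T$ the label $(\varphi(\alpha),\varphi(c_\alpha))$.

Since $g[j]\in K$, we have $\varphi(f[j]+\alpha g[j])=\varphi(f[j])+g[j]\varphi(\alpha)$. So $\varphi(c_\alpha)$ is a codeword of $C^s$ within distance $\delta$ of a word determined by $\varphi$ and $\varphi(\alpha)$. For each $\varphi$ there are therefore at most $QL$ labels. By the Cauchy–Schwarz inequality, at least $m^2/(QL)$ ordered pairs $(\alpha,\beta)\in T^2$ have equal labels.

For $\alpha\ne\beta$, let $W$ be the $K$-span of $\alpha-\beta$ and all entries of $c_\alpha-c_\beta$. The two labels are equal exactly when $\varphi$ vanishes on $W$, which has probability $Q^{-\dim W}$. We have $\dim W=1$ if $\alpha$ and $\beta$ are adjacent, and $\dim W\ge2$ otherwise. Taking expectations gives
$$\frac{m^2}{QL}\le m+\frac{mD}{Q}+\frac{m^2}{Q^2}.$$
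Multiplying by $Q/m$ gives $m(1/L-1/Q)\le Q+D$, which is the claim. □

### 4.2 Upper bound on the number of common neighbors

**Lemma 3.** *Let $\alpha,\beta,\gamma\in S$ be pairwise adjacent, with $\gamma\notin\alpha+K(\beta-\alpha)$. Then $\gamma$ lies on the codeword line through $\alpha$ and $\beta$.*

*Proof.* There are $h,h',h''\in K^n$ with
$$c_\beta-c_\alpha=(\beta-\alpha)h,\qquad c_\gamma-c_\alpha=(\gamma-\alpha)h',\qquad c_\gamma-c_\beta=(\gamma-\beta)h''.$$
Subtracting the first equation from the second and comparing with the third gives
$$(\gamma-\alpha)(h'-h'')=(\beta-\alpha)(h-h'').$$
The elements $\gamma-\alpha$ and $\beta-\alpha$ are linearly independent over $K$, and the entries of $h,h',h''$ lie in $K$. Hence $h=h'=h''$, and $c_\gamma=c_\alpha+(\gamma-\alpha)h$. □

The two lemmas give a form of line-decodability, in the terminology of Goyal and Guruswami [GG25].

**Proposition 1.** *Let $k\ge1$. If at most $k$ points of $S$ lie on any codeword line, then $|S|\le\Lambda^2(k-1+3Q)$.*

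*Proof.* Assume $S$ is nonempty. Let $\alpha$ have maximum degree $D$, and let $T$ be its set of neighbors, so that $|T|=D$.

Let $\beta\in T$. By Lemma 3, each neighbor of $\beta$ in $T$ belongs to $\alpha+K(\beta-\alpha)$ or lies on the codeword line through $\alpha$ and $\beta$. It is also different from $\alpha$. So $\beta$ has at most $q+k-1$ neighbors in $T$. Lemma 2 applied to $T$ gives
$$D\le\Lambda(Q+q+k-1),$$
and this also holds if $T$ is empty. Lemma 2 applied to $S$ now gives
$$|S|\le\Lambda Q+\Lambda^2(Q+q+k-1)\le\Lambda^2(k-1+3Q).\qquad\square$$

### 4.3 Upper bound on the bad points on one codeword line

The next lemma is a version of the sunflower argument of [GKL24].

**Lemma 4.** *Let $(a,h)\in C_E\times C_E$ differ from $(f,g)$ in exactly $w$ coordinates. Suppose that $a+\alpha h$ is a witness for $\alpha$ for $m$ distinct points $\alpha$. Then $m\le\delta n+1$. If $m>k$ for an integer $k\ge1$, then $w\le(1+1/k)\delta n$.*

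*Proof.* For each such $\alpha$, let $X_\alpha$ be the set of coordinates where $f+\alpha g$ agrees with $a+\alpha h$ but $(f,g)$ differs from $(a,h)$.

These sets are pairwise disjoint, since agreement for two values of $\alpha$ forces $f[j]=a[j]$ and $g[j]=h[j]$. Each is nonempty, since otherwise $g$ would agree with $h$ on the whole agreement set. Each has size at least $w-\delta n$, since the agreement set has size $n-w+|X_\alpha|$. Therefore
$$m\cdot\max\{1,w-\delta n\}\le w.$$
As $w\le\delta n+\max\{1,w-\delta n\}$, we get $m\le\delta n+1$. If $m\ge k+1$, then $(k+1)(w-\delta n)\le w$, which is the second claim. □

### 4.4 Proof of Theorem 4

Let $S=\mathrm{Bad}_\delta(f,g)$, and choose a witness $c_\alpha$ for each $\alpha\in S$. By Lemma 4, at most $\lfloor\delta n\rfloor+1$ points lie on any codeword line. Proposition 1 gives (1).

For (2), Lemma 4 shows that at most $N_k$ codeword lines contain more than $k$ points of $S$. Delete all points on these lines. This removes at most $N_k(\delta n+1)$ points, and Proposition 1 bounds the number that remain. □

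## 5 Mutual correlated agreement over affine spaces

We pass from lines to affine spaces by the standard device of choosing a random line. Here the direction of the line has to stay in the subfield.

**Theorem 5.** *Let $F$ be either $K$ or $E$. Suppose that $|\mathrm{Bad}_\delta(f,g)|\le M$ for all $f\in E^n$ and $g\in F^n$. Let $u_0\in E^n$ and $u_1,\dots,u_l\in F^n$. For uniform $\boldsymbol\alpha\in E^l$, MCA fails for $u_0+\sum_i\alpha_iu_i$ at radius $\delta$ with probability at most*
$$\frac{|F|}{|F|-1}\cdot\frac M{|E|}.$$

*Proof.* Let $\varepsilon$ be the probability of failure. Choose $\boldsymbol\gamma\in E^l$, $\mathbf z\in F^l$ and $\beta\in E$ independently and uniformly. Put
$$\boldsymbol\alpha=\boldsymbol\gamma+\beta\mathbf z,\qquad f=u_0+\sum_i\gamma_iu_i,\qquad g=\sum_iz_iu_i\in F^n.$$
Then $\boldsymbol\alpha$ is uniform and independent of $\mathbf z$, and $f+\beta g=u_0+\sum_i\alpha_iu_i$.

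Condition on a value of $\boldsymbol\alpha$ for which MCA fails, and fix a set $B$ as in Definition 2. Some $u_i$ with $i\ge1$ has $u_i[B]\notin C_E[B]$, since otherwise $u_0[B]\in C_E[B]$ as well. So the vectors $\mathbf z$ with $g[B]\in C_E[B]$ form a proper subspace of $F^l$. With probability at least $1-1/|F|$, the vector $\mathbf z$ lies outside this subspace, and then $\beta\in\mathrm{Bad}_\delta(f,g)$.

Without the conditioning, $\beta$ is independent of $(f,g)$. Hence $\varepsilon(1-1/|F|)\le M/|E|$. □

**Corollary 2.** *Suppose that $|\mathrm{Bad}_\delta(f,g)|\le M$ for all $f\in E^n$ and $g\in K^n$. Put $\varepsilon=\frac q{q-1}\cdot M/q^t$.*

1. *Let $v_1,\dots,v_t$ be independent uniform $K$-linear combinations of $u_1,\dots,u_l\in K^n$. With probability at least $1-\varepsilon$, the following holds for every $B$ with $|B|\ge(1-\delta)n$: if $v_b[B]\in C[B]$ for all $b$, then $u_i[B]\in C[B]$ for all $i$.*
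2. *Let $u_0,\dots,u_l\in E^n$, and let $A_1,\dots,A_l:E\to E$ be independent uniform $K$-linear maps. Then MCA fails for $u_0+\sum_iA_i(u_i)$ at radius $\delta$ with probability at most $\varepsilon$.*

*Proof.* A word $\sum_b\omega_bw_b$ with $w_b\in K^n$ agrees with a codeword of $C_E$ on $B$ exactly when every $w_b$ agrees with a codeword of $C$ on $B$.

For the first part, $\sum_b\omega_bv_b=\sum_i\alpha_iu_i$ with independent uniform $\alpha_i\in E$. For the second, write $u_i=\sum_b\omega_bu_{i,b}$ with $u_{i,b}\in K^n$. Then $A_i(u_i)=\sum_bA_i(\omega_b)u_{i,b}$, and the coefficients $A_i(\omega_b)$ are independent and uniform in $E$. In both cases, apply Theorem 5 with $F=K$. □

Theorem 2 follows by taking $M=4L^2(\delta n+3q)$.

## 6 Codes over small fields

Put $\Delta^*=\frac q{q-1}\Delta$ and $\Delta_r=(1-q^{-r})\Delta^*$.

**Theorem 6.** *Let $f,g\in E^n$. Put $e=2$ if $g\in K^n$, and $e=3$ otherwise, and let $\tau=1-(1-\delta)^e$. Suppose that $\delta<\Delta$ and that $\tau<\Delta_r$ for an integer $r\ge1$. Then*
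$$|\mathrm{Bad}_\delta(f,g)|\le\frac{1}{1-\tau/\Delta_r}\left(1+n\Big(\frac q{\Delta-\delta}\Big)^r\right).$$

To deduce Theorem 3, choose $r$ minimal with $q^r\ge4/\eta$. Since $\Delta^*\le2$, we have $\Delta_r\ge\Delta^*-\eta/2\ge\tau+\eta/2$. Hence $1-\tau/\Delta_r\ge\eta/4$, and the bound is $O_{q,\eta}(n)$. Theorem 5 extends both cases to batches.

### 6.1 Witnesses of small rank

Recall that the rank of a word in $E^n$ is the dimension over $K$ of the span of its entries. The first lemma is the standard averaging bound for generalized Hamming weights, which [GGR11] also uses for interleaved codes.

**Lemma 5.** *A codeword $c\in C_E$ of rank at least $r$ has weight at least $\Delta_rn$.*

*Proof.* Let $\varphi:E\to K$ be a uniform linear functional. The expected weight of $\varphi(c)$ is $(1-1/q)\operatorname{wt}(c)$. With probability at least $1-q^{-r}$, the word $\varphi(c)$ is a nonzero codeword of $C$. So $(1-1/q)\operatorname{wt}(c)\ge(1-q^{-r})\Delta n$. □

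The next proof samples a few coordinates to determine a low-dimensional object, as in the pruning argument of [Kop+18].

**Lemma 6.** *Let $\delta<\Delta$ and $f,g\in E^n$. At most $n\,(q/(\Delta-\delta))^r$ points $\alpha\in E$ have a witness of rank at most $r$.*

*Proof.* For each such $\alpha$, fix a witness $c$ of rank $r'\le r$. Let $B$ be its agreement set and $V$ the $K$-span of its entries. Call a tuple $(j_1,\dots,j_r)\in[n]^r$ *good for $\alpha$* if $j_1,\dots,j_{r'}\in B$ and $c[j_1],\dots,c[j_{r'}]$ is a basis of $V$.

*A uniform tuple is good for $\alpha$ with probability at least $(\Delta-\delta)^r$.* Let $W$ be a proper subspace of $V$. A functional that vanishes on $W$ but not on $V$ sends $c$ to a nonzero codeword of $C$. So $c[j]\notin W$ for at least $\Delta n$ coordinates $j$, of which at least $(\Delta-\delta)n$ lie in $B$. Apply this $r'$ times, with $W$ the span of the entries chosen so far.

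*Each tuple is good for at most $nq^r$ points.* Write $P_j=(f[j],g[j])\in E^2$, and suppose the tuple is good for $\alpha$. Choose a $K$-linear map $\psi:E\to E^2$ with $\psi(c[j_i])=P_{j_i}$ for $i\le r'$. Then $\psi(c)$ is a pair of codewords of $C_E$. Since $g[B]\notin C_E[B]$, some $j\in B$ has $P_j\ne\psi(c[j])$.

Write $c[j]=\sum_{i=1}^r\lambda_ic[j_i]$ with $\lambda_i\in K$ and $\lambda_i=0$ for $i>r'$. Then
$$(x,y):=P_j-\sum_i\lambda_iP_{j_i}\ne(0,0),\qquad x+\alpha y=c[j]-\sum_i\lambda_ic[j_i]=0.$$
Thus $y\ne0$ and $\alpha=-x/y$. Given the tuple, $\alpha$ is therefore determined by $j\in[n]$ and $(\lambda_1,\dots,\lambda_r)\in K^r$.

The lemma follows by double counting. □

### 6.2 Proof of Theorem 6

Let $S=\mathrm{Bad}_\delta(f,g)$, $m=|S|$ and $p=1-\tau/\Delta_r$. We may assume $pm>1$. Choose witnesses $c_\alpha$, with agreement sets $B_\alpha$.

For any $a,h\in C_E$, we may replace $(f,g)$ by $(f-a,g-h)$ and every $c_\beta$ by $c_\beta-a-\beta h$. This preserves the sets $B_\beta$ and the property of being a witness. We find such a translation after which at least $pm-1$ of the witnesses have rank at most $r$. Lemma 6 then gives the theorem.

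Choose $\alpha_1,\dots,\alpha_e\in S$ independently and uniformly. By convexity, the expected size of $B_{\alpha_1}\cap\dots\cap B_{\alpha_e}$ is at least $(1-\delta)^en$. Call the tuple *tight* if fewer than $\Delta_rn$ coordinates lie outside this intersection. By Markov's inequality, it is tight with probability at least $p$.

**Case $e=2$.** Some $\alpha$ forms a tight pair $(\alpha,\beta)$ with at least $pm$ points $\beta$. Translate by $(a,h)=(c_\alpha,0)$, so that $f+\alpha g$ vanishes on $B_\alpha$. For $j\in B_\alpha\cap B_\beta$ we then have
$$c_\beta[j]=(\beta-\alpha)g[j]\in K(\beta-\alpha).$$
Let $\theta:E\to E$ be $K$-linear with kernel $K(\beta-\alpha)$. If $(\alpha,\beta)$ is tight, the codeword $\theta(c_\beta)$ has weight less than $\Delta_rn$. By Lemma 5 its rank is at most $r-1$. So $c_\beta$ has rank at most $r$.

**Case $e=3$.** We have $\alpha_1=\alpha_2$ with probability $1/m$. So there are distinct $\alpha_1,\alpha_2$ that form a tight triple with at least $pm-1$ points $\beta$. Translate by the codeword line through $\alpha_1$ and $\alpha_2$. Then $c_{\alpha_1}=c_{\alpha_2}=0$, so $f$ and $g$ vanish on $B_{\alpha_1}\cap B_{\alpha_2}$. Hence $c_\beta$ vanishes on $B_{\alpha_1}\cap B_{\alpha_2}\cap B_\beta$. If the triple is tight, Lemma 5 shows that $c_\beta$ has rank less than $r$. □

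**Remark 2.** Suppose $\Delta^*<1$. The $q$-ary Johnson radius is $J_q=(1-1/q)(1-\sqrt{1-\Delta^*})$, which is less than $\Delta$. By concavity of $y\mapsto y^{2/3}$,
$$1-\sqrt[3]{1-\Delta^*}>\tfrac23\big(1-\sqrt{1-\Delta^*}\big).$$
So for $q=2$ and $q=3$, Theorem 6 goes strictly beyond $J_q$ even for arbitrary lines.

For example, take a binary code with $\Delta=0.19$. The 1.5 Johnson bound is about $0.068$, and $J_2$ is about $0.106$. Theorem 6 applies up to about $0.147$ for arbitrary lines, and up to $0.19$ for binary directions.

## 7 Limits of the results

The first construction is a randomly punctured and concatenated version of the trace example in [Ben+20a].

**Proposition 2.** *Let $q\ge4$ be a power of two, let $|E|=2^b$ with $b\ge3$, and let $0<\epsilon<1/32$. There is a linear code $C\subseteq K^n$ with*
$$n=\lceil b^2/\epsilon^2\rceil,\qquad\Delta\ge\tfrac78(1-1/q)-\epsilon,$$
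*and there are $f,g\in E^n$ such that $\operatorname{dist}(g,C_E)>\frac12+\epsilon$, while $\operatorname{dist}(f+\alpha g,C_E)\le\frac12+\epsilon$ for every $\alpha\ne0$.*

*Proof.* For $r=1,2$, let $\mathcal P_r$ be the set of polynomials $\sum_{i=r}^{b-1}a_iX^{2^i}$ with $a_i\in E$. A nonzero member of $\mathcal P_r$ is the $2^r$-th power of a polynomial of degree at most $2^{b-1-r}$. So it vanishes on at most a $2^{-r-1}$ fraction of $E$.

Choose $(x_j,y_j)\in E^2$ independently and uniformly for $j\in[n]$. Put
$$w_P[j]=\mathrm{Tr}_{E/K}(y_jP(x_j)),\qquad C=\{w_P:P\in\mathcal P_2\},\qquad f[j]=y_jx_j,\qquad g[j]=y_jx_j^2.$$
We ask for two properties:

- for $r=1,2$ and nonzero $P\in\mathcal P_r$, the relative weight of $w_P$ is at least $(1-2^{-r-1})(1-1/q)-\epsilon$;
- for each $\alpha\ne0$, we have $\mathrm{Tr}_{E/\mathbb F_2}(\alpha x_j)=0$ for at least $(\frac12-\epsilon)n$ indices $j$.

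These are at most $2^{b^2}$ conditions. By Hoeffding's inequality each fails with probability at most $\exp(-2\epsilon^2n)\le\exp(-2b^2)$. So some choice satisfies them all.

The first property with $r=2$ gives the bound on $\Delta$. For $c\in C_E$ we have $\mathrm{Tr}_{E/K}(g-c)=w_{X^2+P}$ for some $P\in\mathcal P_2$. So the first property with $r=1$ gives $\operatorname{dist}(g,c)\ge\frac9{16}-\epsilon>\frac12+\epsilon$.

For $\alpha\ne0$, write
$$\alpha^{-1}\sum_{i=0}^{b-1}(\alpha X)^{2^i}=X+\alpha X^2+P_\alpha(X),\qquad P_\alpha\in\mathcal P_2.$$
The word $(y_jP_\alpha(x_j))_j$ lies in $C_E$, because each functional $\mathrm{Tr}_{E/K}(\lambda\,\cdot)$ sends it to $w_{\lambda P_\alpha}\in C$. It agrees with $f+\alpha g$ wherever $\mathrm{Tr}_{E/\mathbb F_2}(\alpha x_j)=0$. □

In this example every nonzero $\alpha$ is bad at radius $\frac12+\epsilon$. For $q\ge16$ and $\epsilon=0.01$ we have $\Delta>0.81$, so the radius $0.51$ is well inside the Johnson bound. There are three consequences.

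1. With $q=16$ and $E$ growing, there are $2^{\Omega(\sqrt n)}$ bad points. So Theorem 4 needs the hypothesis $g\in K^n$.
2. With $E=K$, there are $q-1$ bad points while $n=O(\log^2q)$. They remain bad over every extension of $K$. So Theorem 4 needs a term of order $q$.
3. For fixed $q$ and $\epsilon\to0$, the guaranteed value of $\Delta^*$ tends to $7/8$, and $1-\sqrt[3]{1-7/8}=1/2$. So the radius in the case $e=3$ of Theorem 6 cannot be increased at this distance.

Our second construction applies to every binary code. It shows that at the minimum distance the number of bad points becomes quadratic in $\Delta n$.

**Proposition 3.** *Let $C$ be binary, with $d=\Delta n\ge2$, and let $|E|\ge2d^2$. There are $f\in E^n$ and $g\in\mathbb F_2^n$ with $|\mathrm{Bad}_\delta(f,g)|\ge\lfloor d^2/4\rfloor$ for all $\delta\ge\Delta-2/n$.*

*Proof.* Let $c\in C$ have weight $d$. Split its support into sets $T_0,T_1$ of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Choose subspaces $V_0,V_1\subseteq E$ of dimension $\lfloor t/2\rfloor$ with $V_0\cap V_1=\{0\}$. Let $f$ map each $T_i$ injectively into $V_i$ and vanish elsewhere. Let $g$ be the indicator of $T_1$.

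For $j\in T_0$ and $j'\in T_1$, put $\alpha=f[j]+f[j']$. These $\lfloor d^2/4\rfloor$ points are distinct. The word $f+\alpha g$ agrees with the codeword $f[j]\cdot c$ on
$$B=\big([n]\setminus(T_0\cup T_1)\big)\cup\{j,j'\}.$$
A codeword that agreed with $g$ on $B$ would be nonzero and have weight less than $d$. So $\alpha$ is bad. □

## 8 Soundness of batched FRI with matrix folding

### 8.1 The protocol

Let $C_i\subseteq K^{n_i}$ be linear codes, where $n_i=n/2^i$ and $0\le i\le\nu$. We assume that the sequence is *foldable*, in the following sense. For each $i<\nu$ and $j\in[n_{i+1}]$, an invertible $2\times2$ matrix over $K$ maps $(w[j],w[j+n_{i+1}])$ to a pair $(w'[j],w''[j])$, and
$$w\in C_i\iff w',w''\in C_{i+1}.$$
The same equivalence then holds over $E$. Reed–Solomon codes on smooth domains in $K$ have this form, as do the codes of [ZCF23] over $K$.

The inputs are oracles $u_0\in E^n$ and $u_1,\dots,u_l\in K^n$. Any further input over $E$ is treated as $t$ inputs over $K$.

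**BATCH phase.** The verifier sends uniform $\alpha_1,\dots,\alpha_l\in E$. This defines $w_0=u_0+\sum_i\alpha_iu_i$.

**COMMIT phase.** For $i=0,\dots,\nu-1$, the verifier sends a uniform $K$-linear map $A_i:E\to E$, and the prover sends an oracle $w_{i+1}\in E^{n_{i+1}}$. The honest prover sends $w_i'+A_i(w_i'')$. The verifier reads $w_\nu$ in full and checks that it lies in $(C_\nu)_E$.

**QUERY phase.** The verifier repeats the following $R$ times. It picks a uniform $j_0\in[n]$, lets $j_{i+1}\in[n_{i+1}]$ be congruent to $j_i$ modulo $n_{i+1}$, and checks for every $i<\nu$ that
$$w_{i+1}[j_{i+1}]=w_i'[j_{i+1}]+A_i(w_i''[j_{i+1}]).$$

The protocol is perfectly complete, because $K$-linear maps preserve each code $(C_i)_E$.

### 8.2 Soundness

**Theorem 7.** *For each $i$, let $M_i$ bound the number of bad points of $C_i$ at radius $\delta$, over all lines with direction in $K^{n_i}$. Suppose there is no set of at least $(1-\delta)n$ coordinates on which all of $u_0,\dots,u_l$ agree with codewords of $(C_0)_E$. Then the verifier accepts with probability at most*
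$$\frac q{q-1}\cdot\frac{M_0+\dots+M_\nu}{q^t}+(1-\delta)^R.$$

*Proof.* Each word is fixed before the challenge that acts on it. By Theorem 5 and Corollary 2, the first term bounds the probability that MCA fails for $w_0$ or for some $w_i'+A_i(w_i'')$. Assume that it fails for none of them, and that $w_\nu$ is a codeword.

Let $T_0$ be the set of starting points $j_0$ that pass all checks, and let $T_i$ be its image in $[n_i]$. Suppose $|T_0|\ge(1-\delta)n$. Then $|T_i|\ge(1-\delta)n_i$ for all $i$.

We show by downward induction that $w_i$ agrees with a codeword on $T_i$. This holds for $i=\nu$. If it holds for $i+1$, then the checks show that $w_i'+A_i(w_i'')$ agrees with a codeword on $T_{i+1}$. By MCA, $w_i'$ and $w_i''$ agree on $T_{i+1}$ with codewords $a$ and $h$. The codeword $c$ with $(c',c'')=(a,h)$ then agrees with $w_i$ on $T_i$.

MCA for $w_0$ now shows that all inputs agree with codewords on $T_0$, a contradiction. So each repetition accepts with probability less than $1-\delta$. □

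### 8.3 Evaluation claims

Matrix folding is compatible with multilinear evaluation. Take $l=0$. Suppose there are $K$-linear maps $\lambda_i:C_i\to E$ and elements $z_i\in E$ with
$$\lambda_i(c)=\lambda_{i+1}(c')+z_i\lambda_{i+1}(c'').$$
For the codes of [ZCF23], evaluation of the multilinear message polynomial at a point over $E$ has this form.

Extend $\lambda_i$ to $(C_i)_E$ by
$$\lambda_i\Big(\sum_b\omega_bc_b\Big)=\sum_b\lambda_i(c_b)\otimes\omega_b\in E\otimes_KE.$$
Let $z_i$ act on the left factor and $A_i$ on the right. Then $\lambda_{i+1}(A_i(h))=A_i\lambda_{i+1}(h)$.

Start from a claimed value $v_0\in E\otimes_KE$. Before $A_i$ is drawn, the prover sends $v_i'$ and $v_i''$. The verifier checks that $v_i=v_i'+z_iv_i''$, and the next claim is $v_{i+1}=v_i'+A_iv_i''$. At the end the verifier checks that $\lambda_\nu(w_\nu)=v_\nu$.

**Proposition 4.** *Let $\delta$ be less than the distance of every $C_i$, and let $N$ bound $L_{2t}(\delta)$ for every $C_i$. Suppose no codeword $c$ within distance $\delta$ of $w_0$ has $\lambda_0(c)=v_0$. Then the verifier accepts with probability at most the bound of Theorem 7 plus $\nu N/q^t$.*

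*Proof.* In round $i$, at most $N$ pairs of codewords $(a,h)$ are within distance $\delta$ of $(w_i',w_i'')$. For such a pair, put $x=\lambda_{i+1}(a)-v_i'$ and $y=\lambda_{i+1}(h)-v_i''$.

If $(x,y)\ne(0,0)$, then $x+A_iy=0$ has probability at most $q^{-t}$. Indeed, it is impossible for $y=0$. Otherwise, expand $y$ in a basis of the left factor; the map $A_i$ sends a nonzero coefficient to a uniform element of $E$. Exclude all these events.

Repeat the induction in the proof of Theorem 7, adding the assertion that the codeword at level $i$ has value $v_i$. In the inductive step, $a+A_i(h)$ agrees on $T_{i+1}$ with the codeword at level $i+1$. They are equal, because $\delta$ is less than the distance. Hence $x+A_iy=0$, so $x=y=0$ and $\lambda_i(c)=v_i$. At level $0$ this contradicts the hypothesis. □

### 8.4 Numerical example

Take $q=2^{31}-2^{24}+1$, $t=6$ and $n=2^{24}$. Let $C_0,\dots,C_\nu$ be any foldable sequence over $K$ whose codes have distance at least $7/8$. The size of $E$, the length and the distance are close to those of the example in [GKL24].

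At $\delta=0.64$, Lemma 1 gives $L_1(\delta)\le51$, so we may take $s=1$ and $\Lambda<52$. By (1) and $\nu\le24$,
$$M_0+\dots+M_\nu\le52^2\,(0.64\cdot2^{25}+75q).$$
The first term of Theorem 7 is then below $2^{-137}$. With $R=87$ repetitions, the total error is below $2^{-128}$.

At distance $7/8$ the 1.5 Johnson bound allows only $\delta<1/2$, and then the term $(1-\delta)^R$ requires more than $128$ repetitions. For Reed–Solomon codes the Johnson radius was already available [Ben+20b, Ben+25]. The bound above uses only foldability over $K$ and the distance.
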